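# Critical behavior of Minority Games under slow learning: sign payoffs, real histories and finite size scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear payoffs and random information, the minority game relaxes to the ground state of a quadratic Hamiltonian. We prove that this ground state also governs the transition when the payoff is any bounded odd monotone function positive on the positive axis, such as the sign, and when the information is the real market history. We work in the slow learning limit, from zero initial scores, with $N$ agents, $P=\alpha N$ patterns and any fixed number of binary strategies. The result holds for $\alpha\le\alpha_c+N^{-\epsilon}$, over times that exceed the relaxation scale by a small power of $N$. It gives the critical exponent, the amplitude and the finite size scaling law of the time averaged order parameter $\bar\theta$. With two strategies and $\alpha=\alpha_c+\xi/\sqrt N$, the law of $\sqrt N\bar\theta$ tends to that of $B(\xi+wZ)_+$, where $Z$ is standard normal, $B\simeq3.30$ and $w\simeq0.582$. At fixed $\alpha>\alpha_c$ we prove lower bounds on the order parameter.

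---

Models of many adaptive agents often become solvable only after their rules are simplified, and one must then ask how much of the solution belongs to the original model. In the minority game (MG) [2], agents react to the sign of the aggregate action and observe the history of past signs. Simulations show a transition from an unpredictable to a predictable market as the ratio $\alpha$ of patterns to agents grows [3]. Challet, Marsili and Zecchina [1] replaced the sign by a linear payoff and, following Cavagna [4], the history by a random pattern. They found that the agents minimize a Hamiltonian $H$, computed its ground state with replicas, and obtained $\alpha_c=0.3374\ldots$ They also argued that neither simplification is essential.

In this Letter we remove both simplifications up to and through the critical region, and we resolve the transition on its natural scale $N^{-1/2}$.

The replica solution was extended to more strategies in ref. [5]. Ref. [6] clarified the continuum time limit and derived a Hamiltonian for nonlinear payoffs, and ref. [7] solved the dynamics with generating functionals. Real histories were studied in refs. [8], which support an unchanged $\alpha_c$, and finite size effects in ref. [9]. These arguments are not rigorous.

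On the mathematical side, the minimum of $H$ follows to leading order from Gordon's inequality [10,11] and the universality theorems of refs. [12,13]. The errors in those theorems are much larger than the critical window. For Gaussian matrices, the window of convex feasibility problems is described in refs. [14], and Zhou [15] obtained the fluctuations of random zero-sum games with symmetric entries. None of these works treats the feedback of learning on the frequencies of histories.

We find that close to $\alpha_c$ the average sign in each pattern becomes proportional to the bias of that pattern in the ground state of $H$, although $H$ need not decrease in time. The ground state spreads its bias over all patterns, and a weakly predictable market avoids too few histories to escape it.

The game has an odd number $N$ of agents, each with a fixed number $S\ge2$ of strategies. Strategy $s$ of agent $i$ prescribes the action $a^\mu_{s,i}$ in pattern $\mu=1,\dots,P$. These actions are independent fair signs, and $\alpha=P/N$. In state $p$, the agents independently choose strategies $s_i$ with probabilities $p_{s,i}$. We write $\langle\cdot\rangle$ for the average over these choices, and
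$$A^\mu=\sum_i a^\mu_{s_i,i},\qquad b^\mu=\frac{\langle A^\mu\rangle}{\sqrt N},\qquad f^\mu=\Big\langle G\Big(\frac{A^\mu}{\sqrt N}\Big)\Big\rangle,\qquad \theta^\mu=\langle{\rm sign}\,A^\mu\rangle .$$
The market mechanism $G$ is either $G(y)=y$, or any bounded, odd, nondecreasing function that is positive for $y>0$.

Patterns occur with frequencies $\varrho^\mu$. For *exogenous* information, $\varrho^\mu=1/P$. For *endogenous* information, $\mu$ lists the last $\log_2P$ signs of $A$, and $\varrho$ is the stationary law of this Markov chain at fixed $p$. It is unique and smooth in $p>0$ if every $A^\mu$ can take both signs, which fails with exponentially small probability. The scores evolve by
$$p_{s,i}=\frac{e^{U_{s,i}}}{\sum_{s'}e^{U_{s',i}}},\qquad \frac{dU_{s,i}}{dt}=-\sqrt N\sum_\mu\varrho^\mu a^\mu_{s,i}f^\mu,\qquad U_{s,i}(0)=0. \tag{1}$$
For linear $G$ and exogenous information this is the dynamics of ref. [1]. It is the slow learning limit of the repeated game [6], and we take it as our definition. The order parameter is $\theta=[\sum_\mu\varrho^\mu(\theta^\mu)^2]^{1/2}$.

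Let $X$ be the $P\times SN$ matrix of actions and $K$ the set of all vectors $x=p/\sqrt N$. Then $b=Xx$ and $1/S\le|x|^2\le1$. On $\mathbb R^P$ we also use the norm $\|b\|=|b|/\sqrt P$, and $\|b\|_{\cal B}$ keeps only the coordinates in ${\cal B}$. The Hamiltonian of ref. [1] is $H=N\|b\|^2$. Its minimum $H_0$ is attained at a unique bias vector $b_*=Xx_*$.

The constants come from a single agent problem. For a standard normal $z\in\mathbb R^S$, let
$$e_\tau(z)=\min_{p}\Big\{\frac\tau2|p|^2+z\cdot p\Big\},\qquad q(\tau)=\mathbb E|p_\tau(z)|^2,\qquad d(\alpha)=\min_{\tau>0}\Big\{\frac{\alpha}{2\tau}+\mathbb Ee_\tau\Big\}, \tag{2}$$
where $p$ runs over probability vectors and $p_\tau(z)$ is the minimizer.

The function $e_\tau$ is concave in $\tau$, with derivative $|p_\tau|^2/2$. This derivative decreases strictly when $p_\tau$ is interior and not uniform, so $q$ is strictly decreasing and $q<1$. The components of $\tau p_\tau$ are $(y-z_s)_+$, with $y$ fixed by their sum. Hence
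$$\frac{d}{d\tau}|\tau p_\tau|^2\ge\frac{2\tau}S. \tag{3}$$
The last minimum in (2) is therefore attained at the unique solution $\tau(\alpha)$ of $\tau^2q(\tau)=\alpha$, with quadratic growth around it, and $d'(\alpha)=1/(2\tau)$.

Clearly $d(0^+)<0$. Dropping the positivity of $p$ gives $\mathbb Ee_\tau\ge\tau/(2S)-(S-1)/(2\tau)$, so $d(S-1)>0$. Thus $d$ has a unique zero $\alpha_c<S-1$. Marking values at $\alpha_c$ by the subscript $c$, we put
$$\Sigma^2={\rm Var}\,e_\tau-\frac q2,\qquad \kappa_c=\sqrt{\frac{2}{\pi(1-q_c)}},\qquad B=\frac{\kappa_c}{2\tau_c\sqrt{\alpha_c}},\qquad w=2\tau_c\Sigma_c .$$
For $S=2$, set $y=\tau/\sqrt2$ and $Q=\mathbb E\min(Z^2/y^2,1)$, with $Z$ standard normal. Then $q=(1+Q)/2$, $\alpha=y^2(1+Q)$ and $d=[\alpha-{\rm erf}(y/\sqrt2)]/\tau$, which is the replica solution [1]. Numerically, $\alpha_c\simeq0.3374$, $\tau_c\simeq0.617$, $q_c\simeq0.886$, $\Sigma_c\simeq0.472$, $B\simeq3.30$ and $w\simeq0.582$.

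Throughout, $N\to\infty$ with $\alpha$ in a compact subset of $(0,\infty)$. "Whp" means with probability tending to one over the actions, and $\Phi$ is the normal distribution function. We need the ground state beyond leading order.

**Theorem 1.** *Let $\alpha\to\alpha_\infty$. If $\alpha_\infty<\alpha_c$, then $H_0=0$ whp. Otherwise $\Sigma=\Sigma(\alpha_\infty)>0$ and*
$$\sup_{t\ge0}\Big|\mathbb P\big(\sqrt{\alpha H_0}\le t\big)-\Phi\Big(\frac{t-\sqrt N\,d(\alpha)}{\Sigma}\Big)\Big|\to0 .$$
*In both cases, for every $\epsilon>0$, whp $\max_\mu|b_*^\mu|\le N^\epsilon\|b_*\|$.*

Our main result compares the solution of (1) with this ground state. Define
$$\Delta=\sum_\mu\Big(\sqrt{\varrho^\mu}\,\theta^\mu-\frac{\kappa_c\,b_*^\mu}{\sqrt P}\Big)^2,\qquad \ell=(\alpha-\alpha_c)_++N^{-1/2}.$$

**Theorem 2.** *Fix $S$, $G$ and $\epsilon>0$. There are $c,C,\gamma>0$ such that the following hold whp for the dynamics (1).*

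*(a) If $\alpha\le\alpha_c+N^{-\epsilon}$, then for both kinds of information $\int_0^T\Delta\,dt\le C$ for $T=N^\gamma\ell^{-2}$.*

*(b) If $|\alpha-\alpha_c|\le N^{-\epsilon}$ and information is exogenous, then $\int_0^T\Delta\,dt\le C+N^{-\gamma}\ell^2T$ for all $T$.*

*(c) If $\alpha\ge\alpha_c+\epsilon$, then at all times $\theta^2\ge c$ for exogenous information, and $\theta^2\ge c/\log N$ for endogenous information.*

Let $\bar\theta$ be the average of $\theta$ over $[0,T]$, with $\ell^{-2}\ll T\le N^\gamma\ell^{-2}$. Since $(\theta-\kappa_c\|b_*\|)^2\le\Delta$, part (a) gives $\bar\theta=\kappa_c\sqrt{H_0/N}+o(\ell)$ sample by sample. This makes precise the proportionality between $H$ and $\theta^2$ noted in ref. [1]. By Theorem 1, for every $G$ and both kinds of information, we have in distribution
$$\begin{aligned}
\sqrt N\,\bar\theta&\to0&&\text{if }\alpha_c-\alpha\gg N^{-1/2},\\
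\sqrt N\,\bar\theta&\to B\,(\xi+wZ)_+&&\text{if }\sqrt N(\alpha-\alpha_c)\to\xi,\\
\bar\theta/(\alpha-\alpha_c)&\to B&&\text{if }N^{-1/2}\ll\alpha-\alpha_c\le N^{-\epsilon}.
\end{aligned}\tag{4}$$

We start with the statics. Below, $c$ and $C$ are positive constants that may change from line to line. The matrix $W$, the vectors $g\in\mathbb R^P$ and $h=(h_i)_{i\le N}\in\mathbb R^{SN}$, and the scalar $Z$ are independent and standard Gaussian. All our random matrices have operator norm at most $C\sqrt N$ outside an event of probability $Ce^{-cN}$.

Gordon's inequality [10] states the following. Let $Y_{ij}$ and $Y'_{ij}$ be continuous centered Gaussian processes on a product of compact sets. If $\mathbb EY_{ij}Y_{i'j'}\ge\mathbb EY'_{ij}Y'_{i'j'}$, with equality when $i=i'$, then $\min_i\max_jY\succeq\min_i\max_jY'$ in the stochastic order. In particular,
$$\min_x\max_u\{u\cdot Wx+Z|x||u|\}\succeq\min_x\max_u\{|x|\,g\cdot u+|u|\,h\cdot x\}. \tag{5}$$

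Real histories may avoid some patterns, so we use a norm that is insensitive to a few coordinates:
$$\|b\|_L=\max\{u\cdot b/\sqrt P:\ |u|\le1,\ |u|_\infty\le L/\sqrt P\}.$$
For $b=Xx$ and any set ${\cal B}$ of patterns,
$$\|b\|_L\le\|b\|_{{\cal B}^c}+CL\sqrt{|{\cal B}|/P}. \tag{6}$$

**Lemma 1.** *Let $L$ be a large constant or $\log N$, and let $q=q(\tau(\alpha))$. Whp, for all $x\in K$,*
$$\sqrt\alpha\,\|Xx\|_L\ge d(\alpha)+c(|x|-\sqrt q)^2-C(e^{-L}+N^{-1/30}). \tag{7}$$
*The same holds with $W$ in place of $X$. Consequently,*
$$|x-x_*|^4+(|x|^2-q_c)^2\le C\big(\|Xx\|_L+\|b_*\|+|\alpha-\alpha_c|+e^{-L}+N^{-1/30}\big). \tag{8}$$

*Proof.* Divide $K$ into shells $\rho\le|x|\le\rho+N^{-1/30}$ and apply (5) to each. On the right, take $u=\tilde g/|\tilde g|$, where $\tilde g$ keeps the coordinates of $g$ of modulus at most $L/2$. Also use
$$h\cdot x\ge N^{-1/2}\sum_ie_t(h_i)-\sqrt N\,t|x|^2/2,\qquad t=\sqrt\alpha/\rho .$$
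With probability $1-e^{-N^c}$, the minimum of $\sqrt\alpha\|Wx\|_L$ over the shell is then at least $\alpha/(2t)+\mathbb Ee_t-C(e^{-L}+N^{-1/30})$. Quadratic growth in (2) gives (7) for $W$.

Theorem 2.5 of ref. [13] applies to arbitrary sets of vectors $x,u$ with coordinates $O(N^{-1/2}\log N)$. It shows that $\mathbb E\varphi(N^{-1/2}\min_x\max_uu\cdot Mx)$ changes by at most $C(1+\|\varphi\|_{C^3})N^{-1/6}\log^3N$ between $M=W$ and $M=X$. Take for $\varphi$ a smooth step of width $N^{-1/30}$ and sum over the $O(N^{1/30})$ shells. The total error is $O(N^{-1/30}\log^3N)$, which proves (7).

For (8), apply (7) to $x$, $x_*$ and their midpoint, and use the parallelogram identity. ∎

Next we compute the fluctuations for Gaussian actions. Let $\bar x$ be the barycenter of $K$, let $K_\lambda=K+\lambda\bar x$, and set
$$D(M)=\min_{x\in K}|Mx|,\qquad \Psi_\lambda=\max_{|u|=1}\min_{x\in K_\lambda}u\cdot Wx .$$
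Then $D(X)=\sqrt{\alpha H_0}$. The function $\Psi_\lambda$ is convex in $\lambda$, and $(\Psi_\lambda)_+=\min_{K_\lambda}|Wx|$ by the minimax theorem.

**Lemma 2.** *If $\alpha\to\alpha_\infty$ and $\sqrt N(\alpha-\alpha_c)$ is bounded below, then $\Psi_0-\sqrt Nd(\alpha)$ converges in law to $\Sigma Z$, and $\Sigma>0$.*

*Proof.* Let $\lambda=O(N^{-1/2})$ and $\beta=(2\lambda+\lambda^2)/S$, so that $|x+\lambda\bar x|^2=|x|^2+\beta$ on $K$. Define $d_\lambda$ by adding $\tau\beta/2$ inside the last minimum in (2). Let $\tau$ be its minimizer and $\rho^2=q(\tau)+\beta$. Then $\partial_\lambda d_\lambda=\tau(1+\lambda)/S$. Put
$$\Theta=\min_{K_\lambda}\{|g||x|+h\cdot x\}\ \le\ \Theta'=\rho|g|+\min_{x\in K_\lambda,\,|x|\le\rho}h\cdot x .$$
By (5) and Jensen's inequality, $\mathbb E(\Psi_\lambda)_+\ge\mathbb E\Theta$. For $|u|=1$ and $|x|\le\rho$, the covariance of $u\cdot Wx+\rho Z$ exceeds that of $\rho\,g\cdot u+h\cdot x$ by $(1-u\cdot u')(\rho^2-x\cdot x')\ge0$. Gordon's inequality for the negatives of these processes gives $\Psi_\lambda+\rho Z\preceq\Theta'$.

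To expand $\Theta$ and $\Theta'$, let
$$\zeta(t)=N^{-1/2}\sum_i(e_t(h_i)-\mathbb Ee_t),\qquad \hat q(t)=N^{-1}\sum_i|p_t(h_i)|^2,\qquad Y=\frac{|g|^2-P}{2\tau\sqrt N}+\zeta(\tau).$$
Since $\mathbb E|\zeta'(t)|\le1$, we have $\zeta(t)-\zeta(\tau)\to0$ in probability whenever $t-\tau\to0$ in probability. Now
$$\Theta=\lambda h\cdot\bar x+\min_{t>0}\Big\{\frac{|g|^2}{2t\sqrt N}+\sqrt N\Big(\frac{t\beta}2+\mathbb Ee_t\Big)+\zeta(t)\Big\}.$$
The minimizer solves $t^2(\hat q(t)+\beta)=|g|^2/N$. It approaches $\tau$, by (3) and the law of large numbers. Hence $\Theta\ge\sqrt Nd_\lambda+Y-o_{\mathbb P}(1)$.

Since $q$ is strictly decreasing, whp there is $t=\tau+o(1)$ with $\hat q(t)=q(\tau)$. Insert $x=N^{-1/2}(p_t(h_i))_i+\lambda\bar x$ in $\Theta'$. Use $\rho|g|\le|g|^2/(2\tau\sqrt N)+\sqrt N\tau\rho^2/2$, and the fact that $\mathbb Ee_t-tq(\tau)/2$ is largest at $t=\tau$. This gives $\Theta'\le\sqrt Nd_\lambda+Y+o_{\mathbb P}(1)$.

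So $\Theta$ and $\Theta'$ both equal $\sqrt Nd_\lambda+Y+o_{\mathbb P}(1)$. They and $\Psi_\lambda$ are $C$-Lipschitz functions of Gaussians, so all three have uniformly sub-Gaussian fluctuations. Therefore
$$\mathbb E\Psi_\lambda\le\sqrt Nd_\lambda+o(1),\qquad\mathbb E(\Psi_\lambda)_+\ge\sqrt Nd_\lambda-o(1).$$
For large fixed $R$, the point $\lambda'=\lambda+R/\sqrt N$ has $\sqrt Nd_{\lambda'}\ge cR$. Concentration then gives $\mathbb E(\Psi_{\lambda'})_-\le C/R$. By convexity,
$$\mathbb E\Psi_\lambda\ge2\,\mathbb E\Psi_{\lambda+R/\sqrt N}-\mathbb E\Psi_{\lambda+2R/\sqrt N}\ge\sqrt Nd_\lambda-C/R-o(1).$$
Hence $\mathbb E\Psi_\lambda=\sqrt Nd_\lambda+o(1)$.

At $\lambda=0$, the variables $\Psi_0+\rho Z$ and $\Theta'$ are stochastically ordered and their means differ by $o(1)$. After subtracting $\sqrt Nd$, they therefore have the same limit law. This is the limit law of $Y$, which is normal with variance $q/2+{\rm Var}\,e_\tau$. Dividing characteristic functions removes $\rho Z$ and leaves the variance $\Sigma^2$.

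It remains to show $\Sigma>0$. The standard Gaussian vector $g'=\sqrt SW\bar x$ is independent of all $W(x-\bar x)$ with $x\in K$, and $\lambda$ only multiplies it by $1+\lambda$. So
$$\partial_\lambda\mathbb E\Psi_\lambda\big|_{\lambda=0}=\mathbb E[\Psi_0(|g'|^2-P)]\le\sqrt{2P\,{\rm Var}\,\Psi_0}.$$
By convexity, the left side is at least $\sqrt N(\mathbb E\Psi_0-\mathbb E\Psi_{-1/\sqrt N})\ge c\sqrt N$. ∎

We now show that the ground state spreads its bias over all patterns, however small $H_0$ is. Write $Y\prec Y'$ if $\mathbb P(Y>N^\epsilon Y')$ decays faster than every power of $N$ for each $\epsilon>0$, uniformly for $\alpha$ in compact sets. We call an event overwhelming if its complement is that unlikely.

**Lemma 3.** *Let $u=b_*/|b_*|$, with $u=0$ if $b_*=0$. Then $|u|_\infty\prec N^{-1/2}$.*

*Proof.* For $0\le\nu<1/2$, we show that $|u|_\infty\prec N^{-\nu}$ implies $|u|_\infty\prec N^{-\nu/2-1/4}$. Iteration from $\nu=0$ then proves the lemma. We use throughout the optimality condition $D=\min_Ku\cdot Xx$, where $D=D(X)$.

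Append a block $\Xi$ of $k=\lceil N^{1/2-\nu}\rceil$ fresh rows. Let $D'$, $x'$ and $(u',u'')$ be the new value, minimizer and unit bias, with $u''\in\mathbb R^k$. By exchangeability, the coordinates of $u''$ are sampled without replacement from numbers of modulus $\prec N^{-\nu}$ and mean modulus at most $P^{-1/2}$. Chernoff's bound gives $|u''|_1\prec N^{-\nu}$. Testing the optimality condition at the old minimizer,
$$D'\le D+|u''|_1|\Xi x_*|_\infty,\qquad\text{where }|\Xi x_*|_\infty\prec1 .$$
So $D'\le D+\delta$ is overwhelming, with $\delta=N^{\epsilon-\nu}$ and $\epsilon$ small. On this event,
$$x'\in{\cal S}=\{x\in K:|Xx|\le D+\delta\},\qquad|\Xi x'|^2\le\delta(2D+\delta). \tag{9}$$

Condition on $X$, and let ${\cal R}=\mathbb E\sup_{\cal S}\xi\cdot x$ for a fresh row $\xi$. We apply the small-ball method [16] to $\sum_{j\le k}\min(|\xi_j\cdot x|,1)$, where $\xi_j$ are the rows of $\Xi$. For each $x$ its mean is at least $ck$. By symmetrization and contraction [17], its expected largest downward deviation on ${\cal S}$ is at most
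$$2\,\mathbb E\sup_{\cal S}\Big(\sum_j\xi_j\Big)\cdot x\le2{\cal R}\,\mathbb E\Big|\sum_j\xi_j\Big|_\infty\le C{\cal R}\sqrt{k\log N}.$$
If ${\cal R}\le\sqrt k/\log N$, the bounded differences inequality therefore gives $\inf_{\cal S}|\Xi x|^2\ge ck$ with probability $1-e^{-ck}$. Compare this with (9), noting that $\delta^2\ll k$. We find that the following event for $X$ is overwhelming:
$${\cal R}>\sqrt k/\log N\quad\text{or}\quad D\ge ck/\delta .$$

Now append a single row $\xi$ to $X$, and let $t$ be its coordinate in the new unit bias. In the first case, Talagrand's convex concentration inequality [17] gives, with overwhelming probability, points $x^\pm\in{\cal S}$ with $\pm\xi\cdot x^\pm\ge{\cal R}/2$. Testing optimality at one of them gives $D\le D+\delta-|t|{\cal R}/2$. In the second case, the new minimizer $x$ satisfies $|\xi\cdot x|\le|\xi\cdot x_*|\prec1$, so $|t|\prec1/D$.

In both cases $|t|\prec\delta/\sqrt k$. Exchangeability and a union bound over the rows complete the step. ∎

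The passage from Gaussian to binary actions needs an error $o(1)$ in a quantity whose natural scale is $\sqrt N$. As in Bolthausen's approach to Berry–Esseen bounds [18], the Gaussian part of an interpolation does the smoothing.

**Lemma 4.** *Let ${\cal K}\subset\mathbb R^{SN}$ and ${\cal U}\subset\mathbb R^P$ be compact convex sets of vectors with Euclidean norm at most $C$ and sup norm at most $\omega\in[N^{-1/2},N^{-1/3}]$. Suppose $|x|\ge c$ on ${\cal K}$. For an affine function $l$, put*
$$J_M(u)=\min_{x\in\cal K}\{u\cdot Mx+l(x)\},\qquad F(M)=\max_{\cal U}J_M,\qquad M_s=\sqrt{1-s}\,X+\sqrt s\,W.$$
*Assume that for each $s\in[0,1]$, outside probability $Ce^{-cN}$,*
$$J_{M_s}(u)\le F(M_s)-c\sqrt N\quad\text{for all }u\in{\cal U}\text{ with }|u|\le c. \tag{10}$$
*Then $|\mathbb E\varphi(F(X))-\mathbb E\varphi(F(W))|\le C\varepsilon_N$ for all 1-Lipschitz $\varphi$, where $\varepsilon_N=(\omega\sqrt N)^5N^{-1/6}$.*

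*Proof.* Let $\tilde x=(1,x)$ and $\tilde u=(1,u)$. Border $M_s$ with a row and a column of index 0, obtaining a matrix ${\bf M}$ with
$$\tilde u\cdot{\bf M}\tilde x=u\cdot M_sx+l(x)+\eta_1h\cdot x+\eta_2\,g\cdot u+\eta Z .$$
Here $\eta=N^{-1/3}$ and $\eta_1,\eta_2\le2\eta$. Given $X$, and for $s,\eta_1,\eta_2>0$, the entries of ${\bf M}$ are independent nondegenerate Gaussians. We again call the min-max value $F$.

*Step 1: regularization.* Let $\phi_1,\phi_2$ be mollifications of the support functions of ${\cal K},{\cal U}$, and add the conjugates $\phi_1^*(x)-\phi_2^*(u)$ to the objective. This changes it uniformly by an arbitrarily small amount, and no bound below depends on the mollification. For $y=(y',y'')$, the pair $x=\nabla\phi_1(y')$, $u=\nabla\phi_2(y'')$ is a saddle point when
$${\cal G}({\bf M},y)=\big(y'+[{\bf M}^T\tilde u],\ y''-[{\bf M}\tilde x]\big)=0,$$
where the brackets delete coordinate 0. As a function of $y$, the map ${\cal G}$ is the identity plus a bounded map, and
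$$\det{\cal G}_y=\det(1+M_s^T\nabla^2\phi_2\,M_s\nabla^2\phi_1)\ge1 .$$
By Hadamard's theorem there is a unique zero $y({\bf M})$, smooth in ${\bf M}$. The envelope theorem gives $\partial F/\partial{\bf M}_{\mu j}=\tilde u_\mu\tilde x_j$.

By (10), the saddle point has $|u|>c$ outside probability $Ce^{-cN}$. Indeed, outside such an event the border and the regularization change the objective by less than $c\sqrt N/2$. The same holds if one entry is shifted by a bounded amount.

*Step 2: the law of the saddle point is smooth in one entry.* Let $E=e_\mu e_j^T$, where $e_\mu,e_j$ are basis vectors. Choose either
$$(\hat u,\hat x)=(e_0,e_0)\qquad\text{or}\qquad(\hat u,\hat x)=\big((0,u)/|u|^2,\ (0,x)/|x|^2\big),$$
and restrict to $|u|>c$ for the second choice. The rank one matrix
$$R(y)=(e_\mu-\tilde u_\mu\hat u)(e_j-\tilde x_j\hat x)^T$$
satisfies $R\tilde x=0$ and $R^T\tilde u=0$. Thus ${\cal G}({\bf M}+tR(y),y)={\cal G}({\bf M},y)$ identically in $y$. It follows that ${\bf M}\mapsto{\bf M}+tR(y({\bf M}))$ is a flow of diffeomorphisms preserving $y$ and $F$.

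By implicit differentiation and Sylvester's determinant identity, the Jacobian of this flow is
$${\cal J}(t)=\frac{\det({\cal G}_y-t\,{\cal G}_{\bf M}R_y)}{\det{\cal G}_y}=\frac{\det{\cal G}_y({\bf M}+tR,y)}{\det{\cal G}_y({\bf M},y)} .$$
The second equality comes from differentiating the identity above in $y$, since ${\cal G}$ is affine in ${\bf M}$. The last two matrices differ by $t$ times a matrix of rank at most two. So ${\cal J}$ is a positive polynomial of degree at most two.

Let ${\cal O}$ be a bounded function of $(x,u,F)$, vanishing on $|u|\le c$ for the second choice. Changing variables along the flow in the Gaussian integral gives
$$\mathbb E\,{\cal O}({\bf M}+tE)=\mathbb E[{\cal O}({\bf M})\Lambda(t)],\qquad\Lambda(t)={\cal J}(t)\,e^{tY-t^2\sigma^2/2}.$$
Here $Y$ is real and independent of $t$, and $\sigma^2=\sum_{\nu,k}(E-R)_{\nu k}^2/{\rm Var}({\bf M}_{\nu k}|X)$.

Suppose $\sigma\le\bar\sigma$, a constant. All norms on quadratic polynomials are equivalent. Integrating over the real $t$ with $1\le|t|\bar\sigma\le2$ and $tY\ge0$, we get
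$$\sup_{t\in\mathbb C,\ |t|\le1/\bar\sigma}|\Lambda(t)|\le C\bar\sigma\int_{-2/\bar\sigma}^{2/\bar\sigma}\Lambda(t)\,dt .$$
On the domain of the flow, $\Lambda(t)$ has expectation at most 1 for every real $t$. Cauchy's estimate now yields, for $k\le3$ and whatever the means of the entries,
$$\big|\partial_t^k\,\mathbb E\,{\cal O}({\bf M}+tE)\big|\le C\bar\sigma^k\sup|{\cal O}| . \tag{11}$$

*Step 3: interpolation.* Let $\eta_1,\eta_2\in\{\eta,2\eta\}$ and let $\varphi$ be smooth. For $\mu,j\ge1$, let $\psi(t)$ be $\mathbb E\varphi(F)$ with $\sqrt{1-s}\,X_{\mu j}$ replaced by $t$. With $r=\sqrt{1-s}$, this entry contributes
$$\tfrac14[\psi''(r)+\psi''(-r)]-\tfrac1{4r}[\psi'(r)-\psi'(-r)]$$
to $\partial_s\mathbb E\varphi(F)$. This is a trapezoid rule error, bounded by $C\sup_{[-1,1]}|\psi''''|$.

Now $\psi'=\mathbb E[\varphi'(F)u_\mu x_j]$. Apply (11) with the first choice if $s\le\eta^2$ and with the second otherwise, so that $\bar\sigma=C\omega/\max(\eta,\sqrt s)$. For the second choice, the part with $|u|\le c$ has third derivative at most $Cs^{-3/2}e^{-cN}$, by differentiating the Gaussian density. Summing over the entries, $\mathbb E\varphi(F)$ changes between $s=0$ and $s=1$ by at most
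$$CN^2\omega^5\int_0^1\max(\eta^2,s)^{-3/2}\,ds\le C\varepsilon_N .$$

*Step 4: removal of the border.* Write ${\cal E}_s(\eta_1,\eta_2)=\mathbb EF$. Gaussian integration by parts gives $\partial_{\eta_1}{\cal E}_1=\eta_1\sum_j\partial_t\mathbb Ex_j({\bf M}+te_0e_j^T)|_{t=0}$. Apply (11) with the second choice, for which $\bar\sigma=C(1+\omega/\eta_1)$. The part with $|u|\le c$ is again exponentially small, so
$$|\partial_{\eta_1}{\cal E}_1|\le CN\omega(\eta_1+\omega).$$
The same holds for $\eta_2$. Hence ${\cal E}_1$ is constant up to $C\varepsilon_N$ on $[0,2\eta]^2$. By Step 3, ${\cal E}_0$ is within $C\varepsilon_N$ of that constant on $\{\eta,2\eta\}^2$.

The function ${\cal E}_0$ is even and concave in $\eta_1$, so
$${\cal E}_0(\eta,\eta_2)\le{\cal E}_0(0,\eta_2)\le2{\cal E}_0(\eta,\eta_2)-{\cal E}_0(2\eta,\eta_2).$$
It is even and convex in $\eta_2$, which gives the reversed inequalities in that variable. The bound therefore extends to $\{0,\eta,2\eta\}^2$.

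Switching on $\eta_1=\eta$ raises $F$ by at most $\eta\,h\cdot x$, where $x$ is the previous minimizer and is independent of $h$. Switching on $\eta_2=\eta$ lowers $F$ by at most $\eta|g\cdot u|$, with $u$ independent of $g$. These one-sided bounds and the bounds on the means show that the border changes $F$ by at most $C\varepsilon_N$ in $L^1$, at both $s=0$ and $s=1$. Step 3 completes the proof. ∎

*Proof of Theorem 1.* The last assertion is Lemma 3. Since $D$ increases with $P$, it suffices for the rest to treat the case where $\sqrt N(\alpha-\alpha_c)$ is bounded below.

Let $M$ be $X$ or $W$, let $u$ be its unit bias, and put $\omega=N^{-1/2+1/40}$. Whp $|u|_\infty\le\omega$, by Lemma 3 for $X$ and by rotation invariance for $W$. We claim that, for some $c_1>0$, whp
$$D(M)>0\ \Longrightarrow\ u\cdot M\bar x\ge c_1\sqrt N. \tag{12}$$
If $\alpha_\infty>\alpha_c$, this follows from $u\cdot M\bar x\ge D$ and (7).

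If $\alpha_\infty=\alpha_c$, write $a_{s,i}$ for the columns of $M$. Comparing the mean and the minimum over $s$ of $u\cdot a_{s,i}$ gives
$$u\cdot M\bar x-D\ge\frac{{\cal Z}(u)}{S^2\sqrt N},\qquad{\cal Z}(u)=\sum_i\sum_{s\ge2}|u\cdot(a_{s,i}-a_{1,i})| .$$
Fix a small $\delta>0$ and a unit vector $u$ with $|u|_\infty\le\omega$. Given the $a_{1,i}$, the $(S-1)N$ terms of ${\cal Z}(u)$ are independent. By the Berry–Esseen theorem, each has Laplace transform at most $C\delta$ at $1/\delta$.

Whp ${\cal Z}$ is $C_1N$-Lipschitz. The probability that ${\cal Z}\le(C_1+1)\delta N$ somewhere on a $\delta$-net of such vectors is at most $(3/\delta)^PC^N\delta^{(S-1)N}$. This tends to zero for small $\delta$, because $\alpha_c<S-1$. So whp ${\cal Z}\ge\delta N$ on all such vectors, which proves (12).

Now take
$${\cal U}=\{|u|\le1,\ |u|_\infty\le\omega\},\qquad{\cal K}=\bigcup_{0\le\lambda\le\lambda_0}K_\lambda,\qquad l=-c_1\sqrt N\lambda\ \text{ on }K_\lambda .$$
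The function $l$ is affine, and
$$J_M(u)=\min_Ku\cdot Mx-\lambda_0(c_1\sqrt N-u\cdot M\bar x)_+ .$$
We check (10). Outside probability $Ce^{-cN}$, the vector $u={\rm sign}(M_s\bar x)/\sqrt P$ has $u\cdot M_s\bar x\ge c_1\sqrt N$, if $c_1$ is small. Hence $F(M_s)\ge-C\sqrt N$. On the other hand,
$$J_{M_s}(u)\le\sqrt N\,[C(1+\lambda_0)|u|-c_1\lambda_0].$$
So (10) holds if $\lambda_0$ is a large constant and $c$ is small. Lemma 4 applies, with $\varepsilon_N=N^{-1/24}$.

Always $F\le D$. By (12), whp $F=D$ whenever $D>0$, for both $X$ and $W$. By (10), whp $F(W)\le|u|\Psi_0$ for some $u$ with $c\le|u|\le1$. Hence, for each $\delta>0$ and uniformly in $t\ge0$,
$$\mathbb P(\Psi_0>t+\delta)-o(1)\le\mathbb P(D(X)>t)\le\mathbb P(\Psi_0>t-\delta/c)+o(1).$$
Apply Lemma 2 and let $\delta\to0$. ∎

Up to this point neither $G$ nor the origin of the information has played a role. We now return to (1). In place of $H$ we follow the relative entropy, a standard tool for replicator dynamics [19]. For a ground state $p^*$, put
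$$V=\frac1N\sum_{i,s}p^*_{s,i}\log\frac{p^*_{s,i}}{p_{s,i}},\qquad\text{so that}\qquad\frac{dV}{dt}=-I,\quad I=\sum_\mu\varrho^\mu f^\mu(b^\mu-b^\mu_*). \tag{13}$$
Here $V\ge0$ and $V(0)\le\log S$. To bound $I$ from below we need three estimates.

First, with $r^\mu=P\varrho^\mu$,
$$\frac1P\sum_\mu(\sqrt{r^\mu}-1)^2\le\sum_\mu\varrho^\mu\log r^\mu\le\theta^2\log_2P. \tag{14}$$
The first inequality compares Hellinger distance with relative entropy. The second is trivial for exogenous information. For endogenous information, the next sign in pattern $\mu$ has entropy at least $\log2-(\theta^\mu)^2$. The stationary sequence of signs thus has entropy rate at least $\log2-\theta^2$. A block of $\log_2P$ signs has entropy at least $\log_2P$ times this rate, which gives (14).

Second, let $m_i^\mu=\sum_sp_{s,i}a^\mu_{s,i}$ and
$$v^\mu=\frac1N\sum_i[1-(m^\mu_i)^2],\qquad k^\mu=\frac1N\sum_im^\mu_i[1-(m^\mu_i)^2],\qquad v=1-|x|^2 .$$
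The second and third cumulants of $A^\mu$ are $Nv^\mu$ and $-2Nk^\mu$. Expand the summands in the products $\prod_{s\in{\cal I}}a^\mu_{s,i}$. The coefficients are bounded, and the constant terms give $v$ and $0$. Each nonempty ${\cal I}$ gives a matrix of independent signs, of norm at most $C\sqrt N$. So whp, in all states,
$$\sum_\mu[(v^\mu-v)^2+(k^\mu)^2]\le C. \tag{15}$$

Third, we need the response $f^\mu$. The Edgeworth expansion for sums of independent Bernoulli variables [20] gives, for even $j$ and $v^\mu\ge v_0>0$,
$$\Big|{\rm Prob}(A^\mu<j)-\Phi\Big(\frac{j/\sqrt N-b^\mu}{\sqrt{v^\mu}}\Big)\Big|\le C\Big(\frac{|k^\mu|}{\sqrt N}+\frac1N\Big).$$
For bounded $G$, let $G_N(y)$ be the value of $G$ at the odd multiple of $N^{-1/2}$ nearest to $y$. Summing over the jumps of $G_N$,
$$f^\mu=\mathbb E\,G_N(b^\mu+\sqrt{v^\mu}Z)+O\big(N^{-1/2}|k^\mu|+N^{-1}\big). \tag{16}$$
The main term is odd and increasing in $b^\mu$, with bounded derivatives. Since $\|G_N-G\|_{L^1}=O(N^{-1/2})$, its slope at zero is $\kappa_G(v^\mu)+O(N^{-1/2})$, where
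$$\kappa_G(v)=\mathbb E[ZG(\sqrt vZ)]/\sqrt v$$
is smooth and positive. For linear $G$ we simply have $f^\mu=b^\mu$ and $\kappa_G=1$. Formula (16) also applies to $\theta^\mu$, with $\kappa_{\rm sign}(v)=\sqrt{2/(\pi v)}$.

**Lemma 5.** *Fix $v_0>0$ and $0<\epsilon\le1/30$, and put $\nu=\epsilon/60$. If $\alpha\le\alpha_c+N^{-\epsilon}$, then whp every state with $\min_\mu v^\mu\ge v_0$ satisfies*
$$I\ge c\Delta-CN^{-\nu}\ell^2. \tag{17}$$

*Proof.* Let $\beta=N^\nu\ell$. By Theorem 1, whp $|b_*|_\infty\le\beta$. If $|b^\mu|\ge2\beta$, then (16) shows that $f^\mu$ has the sign of $b^\mu$ and modulus at least $c\min(|b^\mu|,1)$, while $|\theta^\mu|\le C\min(|b^\mu|,1)$. Otherwise $|f^\mu|+|\theta^\mu|\le C\beta$. Thus, for every $\mu$,
$$f^\mu(b^\mu-b^\mu_*)\ge c\big[(\theta^\mu)^2+\min((b^\mu)^2,1)\big]-C\beta^2. \tag{18}$$
If $I\ge\beta^2$, this gives $\Delta\le2\theta^2+C\beta^2\le CI$, and we are done. So assume $I<\beta^2$. Then
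$$\theta^2+\sum_\mu\varrho^\mu\min((b^\mu)^2,1)\le C\beta^2. \tag{19}$$

Put $\eta=N^{-3\nu}$. Let ${\cal B}$ be the set of patterns where one of $|r^\mu-1|$, $|b^\mu|$, $|v^\mu-v|$, $|k^\mu|$ exceeds $\eta$. When $|r-1|>\eta$ we have $1+r\le C\eta^{-2}(\sqrt r-1)^2$. Hence (14), (15) and (19) give
$$|{\cal B}|/P+\varrho({\cal B})\le C\eta^{-2}\beta^2\log N\le N^{9\nu}\ell^2,\qquad\|b\|_{{\cal B}^c}\le C\beta . \tag{20}$$
In particular $\|b_*\|_{\cal B}\le N^{6\nu}\ell^2$.

If $b_*\ne0$, Theorem 1 lets us assume $|\alpha-\alpha_c|\le N^{-\epsilon}$. By (6) and (20), $\|b\|_{\log N}\le CN^{-\epsilon/2}$. Then (8) yields
$$\|b-b_*\|+|v-(1-q_c)|\le CN^{-\epsilon/8}\le CN^{-7\nu}\qquad(b_*\ne0). \tag{21}$$

Outside ${\cal B}$, (16) gives $r^\mu f^\mu=\kappa_G(v)b^\mu$ and $\sqrt{r^\mu}\,\theta^\mu=\kappa_{\rm sign}(v)b^\mu$, both up to an error $C\eta(|b^\mu|+N^{-1/2})$. Use this outside ${\cal B}$, and (18) inside. Since $\eta\beta^2+\beta^2\varrho({\cal B})\le CN^{-\nu}\ell^2$, we obtain
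$$I\ge c\sum_{\mu\in\cal B}\varrho^\mu(\theta^\mu)^2+\frac{\kappa_G(v)}P\sum_{\mu\notin\cal B}b^\mu(b^\mu-b_*^\mu)-CN^{-\nu}\ell^2 .$$
Optimality of the ground state means $b_*\cdot(b-b_*)\ge0$. Therefore
$$\frac1P\sum_{\mu\notin\cal B}b^\mu(b^\mu-b^\mu_*)\ge\|b-b_*\|^2_{{\cal B}^c}-\|b_*\|_{\cal B}\,\|b-b_*\| .$$
The last product vanishes if $b_*=0$, and otherwise is at most $CN^{-\nu}\ell^2$ by (21). Finally, the expansion of $\sqrt{r^\mu}\theta^\mu$, together with (20) and (21), gives
$$\Delta\le C\Big[\sum_{\mu\in\cal B}\varrho^\mu(\theta^\mu)^2+\|b-b_*\|^2_{{\cal B}^c}+N^{-\nu}\ell^2\Big].$$
The last three displays prove (17). ∎

*Proof of Theorem 2.* We may assume $\epsilon\le1/30$. Take $\gamma=\nu/2$.

(a) We first find, whp, a ground state with $v^\mu(p^*)\ge(1-q_c)/2$ for all $\mu$. If $\alpha<\alpha_c-N^{-\epsilon}$, append independent rows until $\alpha$ reaches that value. Whp the ground state energy is still zero, so a ground state of the larger problem serves for the original one. We may thus assume $|\alpha-\alpha_c|\le N^{-\epsilon}$ in this step.

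Let $x^{(\mu)}$ be a minimizer with row $\mu$ deleted. By (6) with ${\cal B}=\{\mu\}$ and by (8), $|x^{(\mu)}-x_*|\to0$ and $|x^{(\mu)}|^2\to q_c$, uniformly in $\mu$. Row $\mu$ is independent of $x^{(\mu)}$, so Hoeffding's inequality gives $v^\mu(x^{(\mu)})\to1-q_c$ uniformly. Since $v^\mu$ is $2\sqrt S$-Lipschitz in $x$, the claim follows.

Next we show that $V\le1+\log S$ implies $\min_\mu v^\mu\ge v_0$, for a constant $v_0>0$. Fix a small constant $\delta$ and a pattern $\mu$. Under $p^*$, at least $2\delta N$ agents give weight at least $\delta$ to each of two strategies with opposite actions in $\mu$. At most $\delta N$ agents have relative entropy above $(1+\log S)/\delta$. For the other $\delta N$ or more, both strategies have weight bounded below under $p$. This bounds $v^\mu$ from below.

As long as $V\le1+\log S$, Eqs. (13) and (17) therefore give
$$V(T)+c\int_0^T\Delta\,dt\le\log S+CN^{-\nu}\ell^2T. \tag{22}$$
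For $T\le N^\gamma\ell^{-2}$ the right side is $\log S+o(1)$. So the condition on $V$ never fails during this time, and (a) follows.

For (b) and (c) we use two further facts. By (6), if $\|b\|_L\ge c$ for a constant $L$, then at least $c'P$ patterns have $|b^\mu|\ge c'$. Also, for every $\delta>0$ and large $N$, whatever the value of $v^\mu$,
$$|b^\mu|\ge\delta\ \Longrightarrow\ f^\mu\,{\rm sign}\,b^\mu\ge c(\delta)>0\quad\text{and}\quad|\theta^\mu|\ge c(\delta). \tag{23}$$
Indeed, by the central limit theorem, every subsequential limit of $A^\mu/\sqrt N-b^\mu$ has the form $\sqrt{v'}Z$ with $0\le v'\le1$. Then (23) follows from monotonicity, because $\mathbb E\,G(\delta/2+\sqrt{v'}Z)>0$, and likewise for the sign.

(b) A state with $\min_\mu v^\mu<(1-q_c)/4$ has $|x-x_*|\ge c$. By (8) with a large constant $L$, it has $\|b\|_L\ge c$. Since $\varrho$ is uniform and $|b_*|_\infty\to0$, the patterns with $|b^\mu|\ge c'$ contribute a positive constant to $I$. By (23) with arbitrarily small $\delta$, the others contribute at least $-o(1)$. As $\Delta$ is bounded, (17) holds for these states too. Hence (22) holds for all $T$.

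(c) By (7) with a large constant $L$, every state has $\|b\|_L\ge c$. So $|\theta^\mu|\ge c$ on a set of at least $cP$ patterns, which settles the exogenous case. In the endogenous case, (14) and Pinsker's inequality show that this set has $\varrho$-measure at least $c-\theta\sqrt{\log_2P}$. Hence $\theta^2\ge c^2(c-\theta\sqrt{\log_2P})$, which forces $\theta^2\ge c'/\log N$. ∎

Eq. (14) and part (a) also show that the time averaged relative entropy of $\varrho$ with respect to the uniform law tends to zero. This justifies the assumption $\varrho^\mu\simeq1/P$ of ref. [1], in the symmetric phase and in the critical region, on the time scales of Eq. (4).

To conclude, under slow learning the ground state of $H$ fixes the critical point, the exponent, the amplitude and the sample to sample fluctuations of the MG transition. This holds for all the market mechanisms considered, and for random as well as real histories. We have not treated finite learning rates, nor real histories beyond times $N^\gamma\ell^{-2}$. At fixed $\alpha>\alpha_c$ we have only bounded $\theta$ from below, with a logarithmic loss for real histories.
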